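# Observability and Lifetime of the Gaussian Filter with Nearly Isometric Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian filter, which the quasi Monte Carlo Kalman filter approximates, replaces the measurement function by its least square linearization. We ask how much an invertible measurement function of $\mathbb R^d$ must distort distances before this replacement fails. Suppose distances change by at most a factor $e^{\pm\varepsilon/2}$, with $\varepsilon$ small. For $d\ge3$ and Gaussian distributions with condition number at most $\kappa$, we show that the worst-case smallest singular value of the least square slope is $\cos(\min\{\frac\pi2,\frac\varepsilon2\log(d\kappa)\})$, up to a uniform error $O(\varepsilon^{1/3})$. The slope can therefore first be singular at $\varepsilon=(\pi+o(1))/\log(d\kappa)$, as $d\kappa\to\infty$. We then consider a stable first order autoregressive state with isotropic noises, and let $\varepsilon\to0$ and $\varepsilon\log d\to0$. Below an explicit level of persistence, the filter is asymptotically optimal at all dates. Above it, for $d\ge2$, the worst-case lifetime of the filter is $\exp((2\theta_*+o(1))/\varepsilon)$ in mean square and $\exp\exp((2\theta_*+o(1))/\varepsilon)$ in probability, for an explicit angle $\theta_*$. The filter can then diverge although its linearized system is uniformly observable.

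**Keywords:** Gaussian filter, least square linearization, observability, filter divergence, bi-Lipschitz maps

**JEL codes:** C13, C32

## 1 Introduction

The filter of Kalman (1960) is exact for linear and Gaussian models, and its long-run behavior is governed by observability. For nonlinear models, the Gaussian filter (Ito and Xiong (2000)) regresses each nonlinear function on the state under the current Gaussian approximation. It then applies the Kalman recursion to the fitted model. The unscented Kalman filter (see Lefebvre et al. (2002)) and the quasi Monte Carlo Kalman filter of Zhang (2020) are numerical versions of this procedure.

Zhang (2020) proposes to transfer the linear theory to the fitted model in two steps. Lemma 1 of that paper asserts that the fitted model is uniformly observable when the state is Feller and the measurement function has a uniformly continuous inverse. Theorem 2 asserts that uniform observability makes the filter exponentially stable.

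Conditions of this kind, which can be checked before the filter is run, are scarce for nonlinear measurements. Reif et al. (1999) treat the extended Kalman filter with small noise and small initial error. Karvonen et al. (2020) obtain time-uniform bounds for Gaussian filters with linear measurements. Karvonen and Särkkä (2025) allow nonlinear measurements and bound the error of one step. Calvello et al. (2024) treat the mean field ensemble Kalman filter on a fixed horizon, for bounded perturbations of an affine model. In the negative direction, Kelly et al. (2015) make an ensemble filter diverge by placing a rotation in a nonlinear state equation.

In this paper, we ask how much of the invertibility of a measurement function survives the regression. Let $\mathcal H_d(\varepsilon)$ be the set of maps $H:\mathbb R^d\to\mathbb R^d$ with

$$e^{-\varepsilon/2}|x-y|\le|H(x)-H(y)|\le e^{\varepsilon/2}|x-y|\qquad\text{for all }x,y. \tag{1}$$

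We call $\varepsilon$ the distortion. After rescaling, every bi-Lipschitz map of $\mathbb R^d$ has this form for some $\varepsilon$. We show that both steps above can fail for arbitrarily small $\varepsilon$, and we locate the failures with sharp constants.

Our first result concerns observability. For $d\ge3$, small $\varepsilon$, and Gaussian distributions with condition number at most $\kappa$, the worst-case smallest singular value of the slope follows the cosine of $\frac\varepsilon2\log(d\kappa)$ until it reaches zero. Beyond that point, the filter can ignore a state variable forever, however precise the observations are.

Our second result concerns stability. We take the state equation $X_{t+1}=aX_t+\xi_t$ with $0<a<1$ and isotropic noises, and let $\varepsilon$ and $\varepsilon\log d$ tend to zero. Let $g$ be the steady state Kalman gain. If $a(1+g)<1$, the filter is asymptotically optimal at all dates. If $a(1+g)>1$ and $d\ge2$, the worst-case time for which it stays accurate is determined by the angle $\theta_*$ solving $a|1-ge^{i\theta_*}|=1$.

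Both results rest on a bound for the speed at which $H$ can turn a direction as the scale changes. This subject begins with John (1961), who used the logarithmic spiral. The sharp speed in the plane is known (Gutlyanskii and Martio (2001), Astala et al. (2015)). In dimension $d$, Kalton (2003) proved that a near isometry of the unit ball is within $C\varepsilon(1+\log d)$ of an isometry, and examples of Matoušková (2002) show that the logarithm is needed. The order $\varepsilon\log d$ is thus familiar. Our geometric contribution is to obtain the planar leading constant in every dimension with a dimension-free error, and to construct a map for which the Gaussian regression attains the resulting bound.

Section 2 gives two examples and defines the filter. Section 3 studies observability, Section 4 studies stability, and Section 5 concludes. The proofs are in Appendix A.

## 2 State space models with nearly isometric measurements

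Throughout, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. We write $\|\cdot\|$ for the operator norm, $s_{\min}$ for the smallest singular value, $\iota$ for the first coordinate vector, and $\log_+=\max\{\log,0\}$. Constants $C$, and those in $O(\cdot)$, are absolute unless stated otherwise. Every $H\in\mathcal H_d(\varepsilon)$ is onto, because its image is closed and, by invariance of domain, open.

### 2.1 Examples

**Example 1 (Logarithmic spiral).** Identify $\mathbb R^2$ with $\mathbb C$. For $\theta,r>0$, consider

$$z\mapsto z\exp\big(i\min\{\theta,\ \varepsilon\log_+(r/|z|)\}\big).$$

This map is the identity for $|z|\ge r$ and the rotation by $\theta$ for $|z|\le re^{-\theta/\varepsilon}$. In between, its derivative is a rotation composed with a shear of size $\varepsilon$, whose singular values are $e^{\pm\operatorname{arsinh}(\varepsilon/2)}$. The inverse turns the other way. Hence the map belongs to $\mathcal H_2(\varepsilon)$.

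**Example 2 (Twist about a cone).** Let $d\ge3$ and $n=\lfloor(d-1)/2\rfloor$. Write $x=(x_1,w,y,x')$ with $w,y\in\mathbb R^n$, where the scalar $x'$ is present only for even $d$. Put

$$y_\pm=\frac{y\pm w}{\sqrt2},\qquad s=\frac{|y_+|-|y_-|}{\sqrt2},\qquad h=\frac{|y_+|+|y_-|}{\sqrt2},\qquad\zeta=x_1+is.$$

Let $\delta=\varepsilon/5$ and $\gamma=\varepsilon/\sqrt{1+\delta^2}$. The map $H_\theta$ is the identity where $|\zeta|\ge\delta h$. Elsewhere it keeps $h$, $x'$ and the directions of $y_\pm$, and multiplies $\zeta$ by $e^{i\Theta}$, where

$$\Theta=\min\{\theta,\ \gamma\log(\delta h/|\zeta|)\}.$$

Where $\Theta=\pi/2$, the variable $x_1$ is recorded as a difference of two lengths. By symmetry, a linear regression cannot detect such a signal.

### 2.2 The Model

We consider

$$X_{t+1}=F(X_t)+\xi_t,\qquad Z_t=H(X_t)+\sigma\eta_t. \tag{2}$$

Here $F$ is Lipschitz, $H\in\mathcal H_d(\varepsilon)$ and $\sigma>0$. The variables $X_0\sim\mathcal N(m_0^-,P_0^-)$, $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,I)$ are independent, with $P_0^-,Q\succ0$.

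The estimator $H^{-1}(Z_t)$ has mean square error at most $e^\varepsilon\sigma^2d$ at every date. The exact filter therefore obeys the same bound.

### 2.3 Filtering approach

For $X\sim\mathcal N(m,P)$ with $P\succ0$, the least square linearization of $H$ has mean, slope and residual covariance

$$\bar Z=EH(X),\qquad A=\operatorname{Cov}(H(X),X)P^{-1}=E\,DH(X),\qquad\Sigma=\operatorname{Cov}H(X)-APA^T. \tag{3}$$

The second formula for $A$ follows by Gaussian integration by parts. Let $\bar Z_t,A_t,\Sigma_t$ be these quantities under $\mathcal N(m_t^-,P_t^-)$. The Gaussian filter alternates two steps.

- Updating step:

$$K_t=P_t^-A_t^T(A_tP_t^-A_t^T+\Sigma_t+\sigma^2I)^{-1},\quad m_t=m_t^-+K_t(Z_t-\bar Z_t),\quad P_t=P_t^--K_tA_tP_t^-. \tag{4}$$

- Prediction step, with $X\sim\mathcal N(m_t,P_t)$:

$$m_{t+1}^-=EF(X),\qquad P_{t+1}^-=\operatorname{Cov}F(X)+Q. \tag{5}$$

This is the filter $\mathfrak F^g$ of Zhang (2020), whose integrals the quasi Monte Carlo Kalman filter approximates. The matrix inversion lemma gives

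$$P_t^{-1}=(P_t^-)^{-1}+J_t,\qquad J_t=A_t^T(\Sigma_t+\sigma^2I)^{-1}A_t. \tag{6}$$

## 3 Observability

### 3.1 The least square slope

Fix $H\in\mathcal H_d(\varepsilon)$ and a unit vector $u$. The chord at $x$ on the scale $r>0$ is

$$D_r^u(x)=\frac{H(x+ru)-H(x)}r.$$

We drop $u$ when it is fixed. Lemma 1 is a version of the known near linearity of surjective near isometries (Hyers and Ulam (1945), Jun and Park (1996)).

**Lemma 1**

(i) *Let $\nu$ be a finite signed measure with finite second moments, $\nu(\mathbb R^d)=0$ and $\int x\,d\nu=0$. For all $x_0$ and $R>0$,*

$$\Big|\int H\,d\nu\Big|\le C\varepsilon\int\Big(R+\frac{|x-x_0|^2}R\Big)\,d|\nu|.$$

(ii) *For all $x,y$ and $r,s>0$,*

$$|D_r(x)-D_s(y)|\le C\varepsilon\big(1+|\log(r/s)|+\log_+(|x-y|/s)\big).$$

The next lemma supplies the sharp leading constant. To first order, no map in any dimension turns a chord faster than the spiral.

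**Lemma 2**

*For all $x$ and $0<r\le R$, the angle between $D_r(x)$ and $D_R(x)$ is at most*

$$(\varepsilon+C\varepsilon^{4/3})\log(R/r)+C\varepsilon.$$

We also need to express the slope through chords and to control the residual.

**Lemma 3**

*For scalar $\xi\sim\mathcal N(0,1)$, all $y$ and all $\tau>0$, we have $E\,\partial_uH(y+\tau\xi u)=D_\tau(y)+O(\varepsilon)$. If $P\succeq\tau^2uu^T$ and $Y\sim\mathcal N(m,P-\tau^2uu^T)$, then*

$$Au=E\,D_\tau(Y)+O(\varepsilon).$$

**Lemma 4**

*In (3), $\Sigma\preceq\frac12\|P\|(e^\varepsilon I-AA^T)$.*

The last lemma evaluates Example 2. For $\kappa\ge1$, let $P_\kappa$ be the diagonal covariance matrix giving variance $\kappa$ to the coordinates of $y$ and variance 1 to all others.

**Lemma 5**

*We have $H_\theta\in\mathcal H_d(\varepsilon)$. Under $\mathcal N(0,P_\kappa)$, its slope satisfies $A\iota=\alpha(\theta)\iota$, where $\alpha$ is continuous and $\alpha(0)=1$. If*

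$$0\le\theta\le\theta_1:=\gamma\log\big(\varepsilon^2\sqrt{d\kappa}\big),$$

*then $\Theta=\theta$ with probability at least $1-10\varepsilon$, and $|\alpha(\theta)-\cos\theta|\le30\varepsilon$.*

The slope averages chords on the scale of one standard deviation. The Gaussian distribution, however, occupies a region of radius $\sqrt{\operatorname{tr}P}$. The map can turn between these two scales, and this gives our first main result.

**Theorem 1**

(i) *Let $d\ge1$ and $H\in\mathcal H_d(\varepsilon)$. If $\omega(P):=\frac\varepsilon2\log\frac{\operatorname{tr}P}{\lambda_{\min}(P)}\le\frac\pi2$, then for every mean $m$,*

$$s_{\min}(A)\ge\cos\omega(P)-C\varepsilon^{1/3}.$$

(ii) *Let $d\ge3$, $\kappa\ge1$ and $\omega=\frac\varepsilon2\log(d\kappa)$. There is $H\in\mathcal H_d(\varepsilon)$ whose slope under $\mathcal N(0,P_\kappa)$ satisfies*

$$|A\iota|\le\cos(\min\{\omega,\pi/2\})+C\varepsilon^{1/3}.$$

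*If $\omega\ge\pi/2+C\varepsilon^{1/3}$, then $H$ can be chosen with $A\iota=0$.*

*Consequently, for $d\ge3$ and $d\kappa\to\infty$, the infimum of the distortions that permit a singular slope, under a Gaussian distribution with condition number at most $\kappa$, is*

$$\frac{\pi+o(1)}{\log(d\kappa)}.$$

The restriction to $d\ge3$ is necessary.

**Proposition 1**

*If $d\le2$, then $s_{\min}(A)\ge1-C\varepsilon$ for all $H\in\mathcal H_d(\varepsilon)$, all $m$ and all $P\succ0$.*

We can also compute the worst-case variance left after one update.

**Proposition 2**

*Fix $\sigma>0$ and $\theta\in(0,\pi/2]$. Let $P_t^-=I$ and $\varepsilon=2\theta/\log d$. Then*

$$\lim_{d\to\infty}\ \sup_{H\in\mathcal H_d(\varepsilon)}\|P_t\|=1-\frac{2\cos^2\theta}{1+\cos^2\theta+2\sigma^2}.$$

As $\theta$ goes from 0 to $\pi/2$, this limit rises from the Kalman value $\sigma^2/(1+\sigma^2)$ to the prior variance 1.

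### 3.2 Uniform observability

Let $B_t$ be the slope of $F$ under $\mathcal N(m_t,P_t)$. Put $\Phi_{i,n}=B_{i-1}\cdots B_n$, with $\Phi_{n,n}=I$.

**Definition 1 (Uniform observability)**

The linearized system is uniformly observable if there are an integer $k\ge1$ and constants $\alpha_1,\alpha_2>0$ such that, for all $n$ and all observation sequences,

$$\alpha_1I\preceq\sum_{i=n}^{n+k}\Phi_{i,n}^TJ_i\Phi_{i,n}\preceq\alpha_2I.$$

**Theorem 2**

(i) *Let $F$ be $L$-Lipschitz, $Q=I$ and $I\preceq P_0^-\preceq\kappa_0I$. Let $\theta\in(0,\pi/2)$ satisfy $L\tan\theta<\sqrt2$. There is $\varepsilon_1>0$ such that, whenever $\varepsilon\le\varepsilon_1$ and $\varepsilon\log d\le2\theta$, the linearized system is uniformly observable and $\|P_t^-\|$ is bounded. All constants, including $\varepsilon_1$, depend only on $L,\theta,\sigma,\kappa_0$.*

(ii) *Let $d\ge3$ and $\varepsilon\log(d\kappa)\ge\pi+C\varepsilon^{1/3}$. Take $F(x)=ax_1\iota$ with $|a|<1$, $Q=P_\kappa-a^2\iota\iota^T$ and $X_0\sim\mathcal N(0,P_\kappa)$. There is $H\in\mathcal H_d(\varepsilon)$ for which every observability Gramian is singular. For every $\sigma>0$ and every observation sequence, the filtered distribution of the first coordinate is $\mathcal N(0,1)$ at all dates.*

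Taking $a=0$ and $\kappa=1$ shows that the constant in (i) is sharp when $L=0$. Taking $d=3$ and $\kappa$ large gives a counterexample to Lemma 1 of Zhang (2020) with arbitrarily small distortion. That lemma is justified by reference to van Handel (2009), whose result concerns the original model and does not pass to its linearization.

## 4 Stability

We now ask what happens when observability does hold.

**Assumption 1**

*$F(x)=ax$ with $0<a<1$, $Q=I$, $m_0^-=0$ and $P_0^-=pI$, where $p$ is the positive solution of*

$$p=\psi(p),\qquad\psi(x)=1+\frac{a^2\sigma^2x}{x+\sigma^2}.$$

We keep $a$ and $\sigma$ fixed, and write $g=p/(p+\sigma^2)$ and $e_t=X_t-m_t$. When $H$ is the identity, the gain is $gI$ and $e_t\sim\mathcal N(0,g\sigma^2I)$. If $a(1+g)>1$, define

$$\theta_*=\arccos\frac{1+g^2-a^{-2}}{2g}\in(0,\pi). \tag{7}$$

Equivalently, $a|1-ge^{i\theta_*}|=1$. A correction applied at an angle larger than $\theta_*$ to the prediction error makes the next prediction error larger.

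**Theorem 3**

*Under Assumption 1, there are random vectors $e_t^0\sim\mathcal N(0,g\sigma^2I)$ for which the following hold as $\varepsilon\to0$ and $\varepsilon\log d\to0$, uniformly in $H\in\mathcal H_d(\varepsilon)$.*

(i) *If $a(1+g)<1$, then $\sup_tE|e_t-e_t^0|^2=o(d)$.*

(ii) *If $a(1+g)>1$ and $0<c<2\theta_*$, then for every $b>0$,*

$$\sup_{t\le\exp(c/\varepsilon)}E|e_t-e_t^0|^2=o(d),\qquad\sup_{t\le\exp\exp(c/\varepsilon)}\Pr\big(|e_t-e_t^0|>b\sqrt d\big)\to0.$$

**Remark 1**

On the mean square ranges of Theorem 3, $E|e_t|^2=(1+o(1))g\sigma^2d$, and this is asymptotically optimal. Indeed, the van Trees inequality bounds the error covariance of any estimator of $(X_0,\dots,X_t)$ below by the inverse of the total information matrix (Tichavský et al. (1998)). That matrix is the prior precision plus the diagonal blocks $\sigma^{-2}E[DH^TDH]$. It is at most $e^\varepsilon$ times its value for the identity measurement. Hence every estimator of $X_t$ has mean square error at least $e^{-\varepsilon}g\sigma^2d$.

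The constant $2\theta_*$ is sharp for both horizons.

**Theorem 4**

*Suppose Assumption 1 holds, $a(1+g)>1$ and $c>2\theta_*$. There is $\Lambda>1$ such that, for all small $\varepsilon$ and all $d\ge2$, some $H\in\mathcal H_d(\varepsilon)$ has a uniformly observable linearized system and the following properties.*

(i) *$E|e_t|^2\ge\Lambda^t$ for all $t\ge\exp(c/\varepsilon)$.*

(ii) *As $\varepsilon\to0$, uniformly in $T\ge\exp\exp(c/\varepsilon)$,*

$$\frac1T\sum_{t<T}\Pr\big(|e_t|\le e^{\theta_*/\varepsilon}\big)\to0.$$

*For fixed $\varepsilon$, $|e_t|\to\infty$ in probability as $t\to\infty$.*

(iii) *There are two initial means for which the filters, run on the same data, separate exponentially fast with probability at least $1/2$.*

Part (iii) contradicts Theorem 2 of Zhang (2020). The bound stated there for nearby initial means would extend to any two means by subdividing the segment between them.

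As an illustration, Section 6.1 of that paper uses $a=0.99$ and equal noise variances. These values give $g\approx0.616$ and $2\theta_*\approx2.55$.

## 5 Conclusion

Least square linearization preserves the invertibility of a near isometry up to distortion $(\pi+o(1))/\log(d\kappa)$, and for $d\ge3$ no further. For a sufficiently persistent autoregressive state, observability does not prevent divergence. When $\varepsilon$ and $\varepsilon\log d$ are small, however, the filter is accurate in probability for a doubly exponential time. The failure would therefore be hard to find by simulation.

These are worst-case results for exact Gaussian integrals and equally many measurements and states. We have not computed the absolute constants or treated the boundary cases $a(1+g)=1$ and $c=2\theta_*$. The lifetime for nonlinear state equations, and for $\varepsilon\log d$ of order one, remains open.

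## A Proof

### A.1 Proof of lemmas

#### A.1.1 Proof of Lemma 1

(i) Translate so that $x_0=0$ and $H(0)=0$. Polarization and (1) give

$$|\langle H(x),H(y)\rangle-\langle x,y\rangle|\le\tfrac12(e^\varepsilon-1)\big(|x|^2+|y|^2+|x-y|^2\big). \tag{8}$$

For a unit vector $f$, take $y=H^{-1}(Rf)$, so that $|y|\le2R$. Integrating against $\nu$ removes the term $\langle x,y\rangle$ and leaves

$$R\,\Big|\Big\langle\int H\,d\nu,f\Big\rangle\Big|\le C\varepsilon\int(|x|^2+R^2)\,d|\nu|.$$

Now take the supremum over $f$.

(ii) A difference of two chords in the direction $u$ equals $\int H\,d\nu$ for a measure as in (i). Hence $|D_r(x)-D_s(x)|\le C\varepsilon$ for $s\le r\le2s$, and $|D_s(x)-D_s(y)|\le C\varepsilon$ for $|x-y|\le s$. Put $S=\max\{s,|x-y|\}$. Pass from $D_r(x)$ to $D_S(x)$, then to $D_S(y)$, then to $D_s(y)$, changing the scale by a factor of at most 2 at each step. ∎

#### A.1.2 Proof of Lemma 2

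Put $\ell=\log(R/r)$. It suffices to prove the bound $\varepsilon\ell+C\varepsilon$ when $\ell\le\varepsilon^{-1/3}$. The general case then follows by splitting the range of scales into at most $1+\varepsilon^{1/3}\ell$ such pieces.

Lemma 1(ii) covers $\ell\le1$. So let $1\le\ell\le\varepsilon^{-1/3}$, and normalize $x=0$, $H(0)=0$ and $R=1$.

*Step 1: Reduction to a plane.* Let $f_1=H(u)/|H(u)|$. Lemma 1(ii) gives $|D_r(0)-f_1|\le C\varepsilon^{2/3}$. Write the component of $D_r(0)$ orthogonal to $f_1$ as $bf_2$, with $|f_2|=1$. We may assume $b>0$. The angle in question is $\arcsin(b/|D_r(0)|)\le b+C\varepsilon$, so it suffices to bound $b$.

By (8), $H^{-1}(f_2)$ is within $C\varepsilon$ of a unit vector $u'\perp u$. Identify the plane spanned by $u,u'$ with $\mathbb C$, so that $u=1$ and $u'=i$. Let $U:\mathbb C\to\mathbb R^d$ be the real linear isometry with $U1=f_1$ and $Ui=f_2$. Define $G=U^TH:\mathbb C\to\mathbb C$. Lemma 1(i) gives

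$$H(se^{i\varphi})=\cos\varphi\,H(s)+\sin\varphi\,H(is)+O(\varepsilon s),\qquad s>0. \tag{9}$$

In particular, $H(v)=Uv+O(\varepsilon)$ for $|v|=1$.

Take $z,z'$ in the closed unit disc with $|z-z'|\ge\varepsilon r/2$. Put $v=(z-z')/|z-z'|$ and $q=(H(z)-H(z'))/|z-z'|$. Comparing $q$ with $D_1^v(0)=H(v)$ by Lemma 1(ii) gives $|q-Uv|\le C\varepsilon^{2/3}$. Since $2\langle q,Uv\rangle=|q|^2+1-|q-Uv|^2$, we obtain

$$\Big|\operatorname{Re}\frac{G(z)-G(z')}{z-z'}-1\Big|\le\frac\varepsilon2+C\varepsilon^{4/3}. \tag{10}$$

*Step 2: Averaging over circles.* Define

$$\beta(s)=\frac1{2\pi}\int_0^{2\pi}\frac{G(se^{i\varphi})}{se^{i\varphi}}\,d\varphi.$$

Choose $h\in[\varepsilon/2,\varepsilon]$ with $\ell/h$ an integer, and $\chi\in(0,\pi/2)$ with $\cos\chi=1/\cosh h$. The numbers $\zeta_\pm=e^{h\pm i\chi}/(e^{h\pm i\chi}-1)$ are conjugate, and

$$|\operatorname{Im}\zeta_\pm|=\frac{\sin\chi}{2\cosh h-2\cos\chi}=\frac1{2\sinh h}.$$

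For $r\le s\le e^{-h}$, apply (10) with $z'=se^{i\varphi}$ and $z=z'e^{h\pm i\chi}$. The average of the difference quotient over $\varphi$ is

$$\beta(s)+\big(\beta(se^h)-\beta(s)\big)\zeta_\pm.$$

Subtracting the real parts for the two signs yields

$$|\operatorname{Im}(\beta(se^h)-\beta(s))|\le(\varepsilon+C\varepsilon^{4/3})\sinh h.$$

Sum over the $\ell/h$ steps and use $\beta(1)=1+O(\varepsilon)$. This gives $|\operatorname{Im}\beta(r)|\le\varepsilon\ell+C\varepsilon$.

*Step 3: Identification of $b$.* By (10) with $z'=0$, we have $G(r)/r=1+ib+O(\varepsilon)$ and $G(ir)/r=i+b'+O(\varepsilon)$ for some real $b'$. By (9),

$$G(re^{i\varphi})/r=e^{i\varphi}+ib\cos\varphi+b'\sin\varphi+O(\varepsilon).$$

Applying (10) with $z=re^{i\pi/4}$ and $z'=0$ gives $b+b'=O(\varepsilon)$. Hence $\beta(r)=1+ib+O(\varepsilon)$, and $b\le\varepsilon\ell+C\varepsilon$. ∎

#### A.1.3 Proof of Lemma 3

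Integration by parts along the line gives

$$E\,\partial_uH(y+\tau\xi u)=\tau^{-1}E\big[\xi(H(y+\tau\xi u)-H(y))\big]=E\big[\xi^2D_{\tau|\xi|}(y+\tau\min\{\xi,0\}u)\big].$$

By Lemma 1(ii), the last chord is within $C\varepsilon(1+|\log|\xi||)$ of $D_\tau(y)$. Since $E\xi^2=1$, the first claim follows. For the second, write $X=Y+\tau\xi u$ with $\xi$ independent of $Y$, and condition on $Y$. ∎

#### A.1.4 Proof of Lemma 4

For a unit vector $f$, let

$$\phi(z)=f^T\big(H(m+P^{1/2}z)-\bar Z-AP^{1/2}z\big).$$

Under $\mathcal N(0,I)$, the Hermite expansion of $\phi$ starts at degree two. Therefore

$$f^T\Sigma f=E\phi^2\le\tfrac12E|\nabla\phi|^2\le\tfrac12\|P\|\,E|(DH(X)-A)^Tf|^2\le\tfrac12\|P\|\big(e^\varepsilon-|A^Tf|^2\big).\qquad∎$$

#### A.1.5 Proof of Lemma 5

*Distortion.* On $\{|\zeta|<\delta h\}$, the lengths $|y_\pm|=(h\pm s)/\sqrt2$ are positive. With $\hat y_\pm=y_\pm/|y_\pm|$, the Euclidean metric is

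$$|d\zeta|^2+dh^2+|y_+|^2|d\hat y_+|^2+|y_-|^2|d\hat y_-|^2+dx'^2.$$

The derivative of $H_\theta$ is block diagonal, with blocks $(\zeta,h)$, $\hat y_+$, $\hat y_-$ and $x'$. On the first block it is a rotation composed with a shear of size $|\zeta||\nabla\Theta|\le\gamma\sqrt{1+\delta^2}=\varepsilon$. On each sphere it multiplies lengths by a factor between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. So all its singular values lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$ almost everywhere.

The map is continuous, and it is locally Lipschitz off the subspace $\{x_1=0,\ w=y=0\}$, which has codimension at least three. It is therefore $e^{\varepsilon/2}$-Lipschitz. The same holds for its inverse, which uses $-\Theta$.

*Symmetry.* The reflection $(w,y)\mapsto(-w,-y)$ preserves $\mathcal N(0,P_\kappa)$, $\zeta$ and $h$. Under it, the first component of $H_\theta$ is even and the $(w,y)$ components are odd. The component $x'$ is independent of the others. Thus $A\iota=E[x_1H_\theta]=\alpha(\theta)\iota$, and $\alpha$ is continuous by dominated convergence.

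*Value of the slope.* We have $sh=\langle w,y\rangle$ and $h\ge|y|$. Therefore

$$|\zeta|^2\le x_1^2+\langle w,y/|y|\rangle^2. \tag{11}$$

The right side is $\chi^2_2$ and is independent of $y$. Put $b=\delta e^{-\theta/\gamma}$. Since $n\ge d/4$, for $\theta\le\theta_1$ we get

$$\Pr(|\zeta|\ge bh)\le Ee^{-b^2|y|^2/2}=(1+b^2\kappa)^{-n/2}\le\frac1{b\sqrt{n\kappa}}\le\frac{10e^{\theta/\gamma}}{\varepsilon\sqrt{d\kappa}}\le10\varepsilon.$$

On the open set $\{|\zeta|<bh\}$, we have $\Theta=\theta$, and the first component of $H_\theta$ is $x_1\cos\theta-s\sin\theta$. Its derivative in $x_1$ is $\cos\theta$ there, and is at most 2 in modulus elsewhere. Hence $|\alpha(\theta)-\cos\theta|\le30\varepsilon$. ∎

### A.2 Proof of propositions

#### A.2.1 Proof of Proposition 1

For $d=1$, $H$ is monotone, so $|A|\ge e^{-\varepsilon/2}$.

For $d=2$, let $P$ have orthonormal eigenvectors $u_1,u_2$ with eigenvalues $\tau_1^2\le\tau_2^2$. Put $q=D_{\tau_2}^{u_2}(m)$. Lemmas 3 and 1(ii) give $Au_2=q+O(\varepsilon)$.

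By (8), the chords $D^{u_1}_{\tau_1}(y)$ and $D^{u_2}_{\tau_1}(y)$ are orthonormal up to $O(\varepsilon)$. Hence $D^{u_1}_{\tau_1}(y)=WD^{u_2}_{\tau_1}(y)+O(\varepsilon)$ for a quarter turn $W$. By continuity, $W$ does not depend on $y$. With $Y=m+\tau_2\xi u_2$, Lemmas 3 and 1(ii) give

$$Au_1=W\,ED^{u_2}_{\tau_1}(Y)+O(\varepsilon)=\frac W{\tau_1}\int_0^{\tau_1}E\,\partial_{u_2}H(Y+su_2)\,ds+O(\varepsilon)=Wq+O(\varepsilon).$$

Thus $A$ is within $C\varepsilon$ of an orthogonal matrix. ∎

#### A.2.2 Proof of Proposition 2

Lemma 4 gives $\operatorname{Cov}H(X)\preceq(AA^T+e^\varepsilon I)/2$. By (4),

$$\|P_t\|\le1-\frac{2s_{\min}(A)^2}{s_{\min}(A)^2+e^\varepsilon+2\sigma^2}.$$

Theorem 1(i) now gives the upper bound.

For the lower bound, translate so that $m_t^-=0$. Use Example 2 with $\kappa=1$ and the angle $\min\{\theta,\theta_1\}$, which tends to $\theta$. By Lemma 5 and (11), the first component of the map differs from $x_1\cos\theta-s\sin\theta$ by $o(1)$ in $L^2$. Here $y_\pm$ are independent standard Gaussian vectors, so $\operatorname{Var}s=\operatorname{Var}|y_+|\to1/2$.

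By the symmetry in the proof of Lemma 5, the first component is uncorrelated with the others. Therefore

$$\iota^TP_t\iota\to1-\frac{\cos^2\theta}{\cos^2\theta+\frac12\sin^2\theta+\sigma^2},$$

which is the stated limit. ∎

### A.3 Proof of theorems

#### A.3.1 Proof of Theorem 1

(i) Fix a unit vector $u$, and put $\tau^2=\lambda_{\min}(P)$ and $R^2=\operatorname{tr}P$. Take $Y$ as in Lemma 3, and let $f(y)=D_R(y)/|D_R(y)|$. Since $E|Y-m|\le R$, Lemma 1(ii) gives $E|f(Y)-f(m)|\le C\varepsilon$.

We have $\varepsilon\log(R/\tau)=\omega(P)\le\pi/2$. By Lemma 2, the angle between $D_\tau(Y)$ and $f(Y)$ is at most $\omega(P)+C\varepsilon^{1/3}$. Hence

$$|Au|\ge\langle Au,f(m)\rangle\ge E\langle D_\tau(Y),f(Y)\rangle-C\varepsilon\ge\cos\omega(P)-C\varepsilon^{1/3}.$$

(ii) We have

$$\theta_1=(\gamma/\varepsilon)\omega-2\gamma\log(1/\varepsilon)\ge\min\{\omega,\pi\}-C\varepsilon^{1/3}.$$

The first claim follows from Lemma 5 with $\theta=\min\{\pi/2,\max\{\theta_1,0\}\}$.

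If $\omega\ge\pi/2+C\varepsilon^{1/3}$ with $C$ large enough, then $\theta_1\ge\pi/2+\varepsilon^{1/3}$. Lemma 5 gives $\alpha(\pi/2+\varepsilon^{1/3})<0$. Since $\alpha(0)=1$, the continuous function $\alpha$ has a zero.

For the last assertion, note that $\operatorname{tr}P/\lambda_{\min}(P)\le d\kappa$ and that the classes $\mathcal H_d(\varepsilon)$ increase with $\varepsilon$. Apply (i) and (ii) with $\varepsilon=(\pi\mp b)/\log(d\kappa)$, for any fixed small $b>0$. ∎

#### A.3.2 Proof of Theorem 2

(i) Choose $s\in(0,\cos\theta)$ with $\beta:=L^2(1-s^2)/(2s^2)<1$, and put

$$\kappa=\max\Big\{\kappa_0,\ \frac{2+L^2\sigma^2/s^2}{1-\beta}\Big\}.$$

Suppose $I\preceq P_t^-\preceq\kappa I$. Then $\omega(P_t^-)\le\theta+\frac\varepsilon2\log\kappa$, so Theorem 1(i) gives $s_{\min}(A_t)\ge s$ for small $\varepsilon$. By Lemma 4,

$$\frac{s^2}{\frac\kappa2(e^\varepsilon-s^2)+\sigma^2}\,I\preceq J_t\preceq\frac{e^\varepsilon}{\sigma^2}I. \tag{12}$$

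The Gaussian Poincaré inequality gives $\operatorname{Cov}F(X)\preceq L^2\|P_t\|I$ in (5). Since $P_t\preceq J_t^{-1}$, for small $\varepsilon$ we have

$$\|P_{t+1}^-\|\le1+\frac{L^2\sigma^2}{s^2}+\beta\kappa+\frac{L^2\kappa(e^\varepsilon-1)}{2s^2}\le\kappa.$$

Also $P_{t+1}^-\succeq I$. By induction, (12) holds at every date. The Gramian is bounded below by its first term $J_n$, and it is bounded above because $\|B_t\|\le L$.

(ii) Take $H$ from Theorem 1(ii) with $A\iota=0$. Suppose $(m_t^-,P_t^-)=(0,P_\kappa)$. The first row of $K_t$ then vanishes, so $\iota^Tm_t=0$ and $\iota^TP_t\iota=1$. Step (5) returns $(0,P_\kappa)$, so this holds at every date. Finally, $B_t\iota=a\iota$ and $J_t\iota=0$, so every Gramian annihilates $\iota$. ∎

#### A.3.3 Proof of Theorem 3

Here constants may depend on $a,\sigma,c$. Each $o(1)$ is uniform in $H$, $t$ and the observations.

*Step 1: The gain.* Since $P_t\preceq P_t^-$, we always have $I\preceq P_t^-\preceq(1-a^2)^{-1}I$. By Theorem 1(i) and Lemma 4, $A_t=O_t+o(1)$ and $\Sigma_t=o(1)$, where $O_t$ is the orthogonal polar factor of $A_t$. By (6),

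$$J_t=\sigma^{-2}I+o(1),\qquad P_{t+1}^-=\psi(P_t^-)+o(1).$$

Since $0\le\psi'\le a^2$, we have $\|\psi(P)-pI\|\le a^2\|P-pI\|$. Hence

$$P_t^-=pI+o(1),\qquad K_t=gO_t^T+o(1). \tag{13}$$

This step holds for any initial mean, and it also proves uniform observability.

*Step 2: One update.* Write $v_t=X_t-m_t^-=ru$ with $|u|=1$ and $r\ge0$. Put

$$w_t=O_t^T\big(H(X_t)-H(m_t^-)\big),\qquad\tilde\eta_t=O_t^T\eta_t.$$

Lemma 1(i), with $\nu=\mathcal N(m_t^-,P_t^-)-\delta_{m_t^-}$, gives $|\bar Z_t-H(m_t^-)|\le C\varepsilon\sqrt d$. Therefore

$$\big|e_t-(v_t-gw_t-g\sigma\tilde\eta_t)\big|\le o(1)\big(r+|\eta_t|+\sqrt d\big). \tag{14}$$

Lemma 3 with $\tau=1$ and Lemma 1(ii) give $O_t^TD^u_{\sqrt d}(m_t^-)=u+o(1)$. For $r>0$, we have $w_t=rO_t^TD_r^u(m_t^-)$. So Lemma 1(ii) also gives

$$|w_t-v_t|\le r\big(o(1)+C\varepsilon|\log(r/\sqrt d)|\big)\le o(1)\big(\sqrt d+r^2/\sqrt d\big). \tag{15}$$

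In case (ii), fix $\theta\in(c/2,\theta_*)$ and let $r_*=e^{\theta/\varepsilon}$. For $\sqrt d\le r\le r_*$, Lemma 2 shows that the angle between $w_t$ and $v_t$ is at most $\theta+o(1)$. In case (i), put $\theta=\pi$ and $r_*=\infty$, and the same bound is trivial.

In both cases, fix $\lambda$ with $a|1-ge^{i\theta}|<\lambda<1$, and put $N_t=\sqrt d+|\eta_t|+|\xi_t|$. We have $|w_t|=(1+o(1))r$ and $v_{t+1}=ae_t+\xi_t$. Using the angle bound for $r\ge\sqrt d$ and (15) for $r<\sqrt d$, we obtain

$$|v_{t+1}|\le\lambda|v_t|+CN_t\quad\text{if }|v_t|\le r_*,\qquad|v_{t+1}|\le2|v_t|+CN_t\quad\text{always}. \tag{16}$$

*Step 3: Comparison with the Kalman error.* Define

$$v_0^0=X_0,\qquad e_t^0=(1-g)v_t^0-g\sigma\tilde\eta_t,\qquad v_{t+1}^0=ae_t^0+\xi_t.$$

The matrix $O_t$ depends only on past observations, so $\tilde\eta_t$ is standard Gaussian and independent of $v_t^0$. By induction, $v_t^0\sim\mathcal N(0,pI)$ and $e_t^0\sim\mathcal N(0,g\sigma^2I)$. From (14) and (15),

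$$|e_t-e_t^0|\le o(1)\sum_{s=0}^ta^{t-s}\big(\sqrt d+|\eta_s|+|v_s|^2/\sqrt d\big). \tag{17}$$

Put $N_{-1}=\sqrt d+|X_0|$ and take $C\ge1$ in (16). Let $G_t$ be the event that $CN_s\le(1-\lambda)r_*$ for $-1\le s<t$. On $G_t$, induction gives, for $s\le t$,

$$|v_s|\le V_s:=C\sum_{j=-1}^{s-1}\lambda^{s-1-j}N_j\le r_*.$$

Since $EV_s^4=O(d^2)$, (17) yields $E[|e_t-e_t^0|^2\mathbf 1_{G_t}]=o(d)$ uniformly in $t$. This proves (i), where $G_t$ is certain.

In case (ii), $\sqrt d=o(r_*)$. Gaussian concentration gives, for some $b_1>0$,

$$\Pr(G_t^c)\le C(t+1)\exp(-b_1e^{2\theta/\varepsilon}).$$

Because $2\theta>c$, this tends to zero for $t\le\exp\exp(c/\varepsilon)$, which proves the claim in probability.

The second bound in (16), with (14), gives $\|e_t-e_t^0\|_{L^4}\le C2^t\sqrt d$. Hence

$$E[|e_t-e_t^0|^2\mathbf 1_{G_t^c}]\le C4^td\,\Pr(G_t^c)^{1/2}.$$

This is $o(d)$ for $t\le\exp(c/\varepsilon)$. ∎

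#### A.3.4 Proof of Theorem 4

It suffices to treat $d=2$. For larger $d$, let $H$ act as the identity on the other coordinates. The filter then splits into the planar filter and a Kalman filter. Constants may depend on $a,\sigma,c$.

*Step 1: The measurement function.* Fix $\theta\in(\theta_*,\min\{\pi,c/2\})$. Put

$$\mu=a(1-ge^{-i\theta}),\qquad\rho=\frac{|\mu|-1}{2(|\mu|+1)},\qquad R=\frac{e^{\theta/\varepsilon}}{\rho\varepsilon},\qquad c_k=R\mu^k\quad(k\ge0).$$

By (7), $|\mu|>1$. The discs $|z-c_k|\le\rho|c_k|$ lie in disjoint annuli. Let $H$ be the spiral of Example 1, centered at $c_k$, on each of these discs, and the identity elsewhere. Then $H\in\mathcal H_2(\varepsilon)$, $H(z)=z$ for $|z|\le R/2$, and

$$H(z)=c_k+e^{i\theta}(z-c_k)\qquad\text{for }|z-c_k|\le r_k:=|\mu|^k/\varepsilon.$$

Step 1 of the proof of Theorem 3 gives uniform observability and (13).

Call a date $t$ *rigid* if $H$ agrees with a map $S(z)=e^{i\varphi}z+z_0$ on the disc of radius $1/(2\varepsilon)$ about $m_t^-$. At such a date, Gaussian tail bounds show that $\bar Z_t-S(m_t^-)$, $A_t-e^{i\varphi}$ and $\Sigma_t$ are $O(\nu)$, where $\nu=e^{-b/\varepsilon^2}$ for a constant $b>0$. It follows that $P_{t+1}^-=\psi(P_t^-)+O(\nu)$.

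Let $n=\lceil\varepsilon^{-2}\rceil$, and decrease $b$ so that $a^{2n}\le\nu$. After $n$ consecutive rigid dates, and for as long as the dates remain rigid,

$$P_t^-=pI+O(\nu),\qquad K_t=ge^{-i\varphi}+O(\nu). \tag{18}$$

The same holds along a run of rigid dates starting at 0, since $P_0^-=pI$. Note that $\nu R\to0$.

*Step 2: Escape.* Suppose $|m_{t_0}^--c_0|\le1$, and either $t_0=0$ or the preceding $n$ dates were rigid. Suppose also that

$$|Z_{t_0+k}|\le\varepsilon^{-1/2}|\mu|^k\qquad\text{for all }k\ge0. \tag{19}$$

We claim that $y_k=m_{t_0+k}^--c_k$ satisfies $|y_k|\le r_k/2$ for all $k$. If this holds up to $k$, the dates $t_0,\dots,t_0+k$ are rigid with $\varphi=\theta$. By (4), (18) and $c_{k+1}=\mu c_k$,

$$y_{k+1}=a(1-g)y_k+age^{-i\theta}Z_{t_0+k}+O(\nu R|\mu|^k).$$

Thus $|y_{k+1}|\le ar_k/2+(\varepsilon^{-1/2}+C\nu R)|\mu|^k\le r_k/2$ for small $\varepsilon$. This proves the claim, and so

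$$|m_{t_0+k}^-|\ge R|\mu|^k/2\qquad\text{for all }k\ge0. \tag{20}$$

If $t_0=0$, or conditionally on a past with $|X_{t_0}|\le1$, the variables $Z_{t_0+k}$ have bounded second moments. By Chebyshev's inequality, (19) then fails with probability at most $C\varepsilon\sum_k|\mu|^{-2k}\le1/2$.

The same induction applies to a filter started at $c_1$, with the indices shifted by one. On (19), the predicted means started at $c_0$ and $c_1$ stay in the discs about $c_k$ and $c_{k+1}$. The distance between these discs grows like $|\mu|^k$. Since $m_{t+1}^-=am_t$, this proves (iii).

*Step 3: Entry.* Let $M\ge R$, and let $\mathcal B_t$ be the event $\{|X_t|\le M,\ |m_t^-|\le M\}$. Condition on $X_0$ and all noises before date $t$. On $\mathcal B_t$, the vectors $X_{t+1}$ and $m_{t+1}^-$ are independent Gaussians with means $O(M)$. Their covariances are $I$ and $a^2\sigma^2K_tK_t^T$, which are bounded above and below by (13). So, for any $|z|\le R$, the event

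$$\{|X_{t+1}|\le1,\ |m_{t+1}^--z|\le1\}$$

has conditional probability at least $e^{-CM^2}$.

Use this $n$ times with $z=0$, which produces $n$ rigid dates, and then once with $z=c_0$. By Step 2, on $\mathcal B_t$ the escape (20) occurs with $t_0=t+n+1$ with conditional probability at least

$$q=e^{-CM^2/\varepsilon^2}.$$

After such an escape, no $\mathcal B_s$ occurs for $s\ge t+n'$, where $n'\le n+C\log M$. Restart the argument at the first visit that comes at least $n'$ dates after the previous start. The expected number of starts is at most $1/q$, and each accounts for at most $n'$ visits. Hence

$$\sum_{t\ge0}\Pr(\mathcal B_t)\le n'/q\le e^{CM^2/\varepsilon^2}. \tag{21}$$

*Step 4: Conclusion.* Since $2\theta<c$, we have $R^2/\varepsilon^2=o(e^{c/\varepsilon})$. With $M=R$, the event $\mathcal B_0$ has probability at least $1/2$. Step 3 and (20) give

$$E|m_t|^2\ge E|m_{t+1}^-|^2\ge e^{-CR^2/\varepsilon^2}|\mu|^{2(t-n)},\qquad t\ge n.$$

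As $E|X_t|^2$ is bounded, (i) follows with $\Lambda=|\mu|$.

If $|e_t|\le M/2$, $|X_t|\le M/2$ and $|X_{t+1}|\le M$, then $\mathcal B_{t+1}$ occurs. Therefore

$$\Pr(|e_t|\le M/2)\le\Pr(\mathcal B_{t+1})+C/M^2. \tag{22}$$

Take $M=R\ge2e^{\theta_*/\varepsilon}$ and average over $t<T$. By (21), the average is at most $e^{CR^2/\varepsilon^2}/T+C/R^2$. This tends to zero for $T\ge\exp\exp(c/\varepsilon)$.

For fixed $\varepsilon$, (21) gives $\Pr(\mathcal B_t)\to0$ for each $M\ge R$. Letting $t\to\infty$ and then $M\to\infty$ in (22) shows that $|e_t|\to\infty$ in probability. This proves (ii). ∎
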